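# The smallest possible bias in a censored mixture with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider right censored data from a mixture with known, linearly independent concentrations. The distribution functions of the components are estimated on an interval where each component stays at risk with probability at least a given $\sigma\le 1/2$. We define an explicit effective sample size $\kappa$ and assume that $\kappa\ge1$. Under any variance constraint between $C/\kappa$ and $e^{\kappa}$, the smallest worst-case bias is $\exp(-\Theta(\kappa))$. The constants are absolute, whatever the concentrations and the number of components. In contrast, the modified Kaplan–Meier estimator, truncated to a bounded range, can have bias of order $1/n$ when $\kappa$ is of order $n$. If the concentrations are bounded away from one, every nonnegative estimator has worst-case bias of order at least $\kappa^{-1/2}$.

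## 1. Introduction

The Kaplan–Meier estimator [1] is almost unbiased. If a subject is still at risk at time $T$ with probability $\sigma$, then its bias on $[0,T]$ is at most $(1-\sigma)^n$; see Gill [2] and Zhou [3]. This matters when estimates from several studies are averaged, since averaging reduces the variance but not the bias.

Censored samples from mixtures with varying concentrations were studied by Ryzhov [4] for concentrations with finitely many values. Maĭboroda and Khizanov [5] treated arbitrary concentrations. They inserted unbiased weighted empirical functions into the product-integral and proved that the resulting modified Kaplan–Meier estimator is uniformly consistent. Maĭboroda [6] later proved its asymptotic normality. These results leave open how small the systematic error can be, and we know of no earlier answer for this model.

We show that the modification loses the exponential bound on the bias, construct an estimator that restores it, and prove that its exponent is optimal up to an absolute factor. The exponent is determined for every concentration matrix of full rank. It equals $\sigma n$ for a homogeneous sample, but is only of order $\sigma^2n$ for a well-conditioned mixture with concentrations bounded away from one.

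The construction iterates a form of Efron's self-consistency equation [7], using a fresh part of the sample at each step. Removing bias by evaluating multilinear expressions on independent subsamples is a known device. Koltchinskii and Li [8] develop it for identically distributed data and expansions of a fixed order, which leave a remainder that is a power of $n$. We need a growing number of subsamples, each of which must separate the components by itself. We obtain them from the Marcus–Spielman–Srivastava theorem [9], applied repeatedly as in [10]. The variance is bounded by a telescoping argument for contracting random maps, similar to that in [11].

The main lower bound combines a covariance inequality of Barankin's type [12] with moment matching [13]. See [14] for general bias–variance inequalities and [15] for moment matching applied to ratios. Obstructions to nonnegative unbiased estimation in other settings are given in [16].

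The model and the theorems are stated in Section 2. Section 3 contains auxiliary results, and Section 4 the proofs. Section 5 gives examples, including the bias of the modified Kaplan–Meier estimator.

## 2. Setting of the problem

There are $n$ independent subjects and $M$ components. Subject $j$ belongs to component $m$ with a known probability $w_j^m$. Given the component $m$, its lifetime $\xi_j\ge0$ and censor $c_j\ge0$ are independent, with unknown distribution functions $F_m$ and $G_m$. We observe
$$Z_j=(\xi_j^*,\delta_j),\qquad \xi_j^*=\min(\xi_j,c_j),\qquad \delta_j=\mathbf 1\{\xi_j\le c_j\}.$$
Let $H_m$ be the law of $Z_j$ given the component $m$, and put $w_j=(w_j^1,\dots,w_j^M)^\top$. Throughout, we assume that
$$\Gamma_n=\frac1n\sum_{j=1}^n w_jw_j^\top$$
is nonsingular. We write $e_k$ for the $k$th coordinate vector and $\preceq$ for the order of symmetric matrices.

Fix $T>0$ and $\sigma\in(0,1/2]$. Let $\mathcal F_\sigma$ consist of all collections $(F_m,G_m)_{m\le M}$ such that
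$$(1-F_m(T))(1-G_m(T))\ge\sigma,\qquad m=1,\dots,M.$$
An estimator is a family $\check F$ of integrable real statistics $\check F_k(t)$, $k\le M$, $t\in[0,T]$. It may depend on $\sigma$ and on the concentrations. Put
$$\operatorname{Bias}(\check F)=\sup|\mathsf E\check F_k(t)-F_k(t)|,\qquad \operatorname{Var}^*(\check F)=\sup\operatorname{Var}\check F_k(t),$$
where the suprema are over $\mathcal F_\sigma$, $k$ and $t$. We study
$$B(V)=\inf\{\operatorname{Bias}(\check F):\operatorname{Var}^*(\check F)\le V\}.$$

Define the effective sample size $\kappa$ by
$$d_j^k=\sigma w_j^k+1-w_j^k,\qquad J_k=\sum_{j=1}^n\frac{w_jw_j^\top}{d_j^k},\qquad \kappa=\frac{\sigma^2}{\max_k(J_k^{-1})_{kk}}.\tag{1}$$
Since $1/(J_k^{-1})_{kk}=\min\{u^\top J_ku:u_k=1\}$, the choice $u=(1,\dots,1)^\top$ gives $\kappa\le\sigma n$. For $V>0$, put
$$\omega=\max\Big\{1,\frac{\ln V}{\kappa}\Big\},\qquad \lambda=\frac{\kappa\omega}{\ln(e\omega)},\qquad \varrho(V)=\min\{n,\lambda\}.\tag{2}$$
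Then $\varrho(V)\ge\kappa$, with equality for $V\le e^\kappa$. Below, $C_1,C_2,C_3$ are absolute constants.

**Theorem 2.1.** *Let $\kappa\ge1$. For every $V>0$,*
$$B(V)\ge e^{-C_1\varrho(V)}.$$
*If $V\le1/(400\kappa)$, then $B(V)\ge1/40$.*

**Theorem 2.2.** *Let $\kappa\ge1$.*

(a) *There is an estimator $\tilde F$ such that*
$$\operatorname{Bias}(\tilde F)\le e^{-\kappa/1024},\qquad \operatorname{Var}^*(\tilde F)\le C_2/\kappa.$$

(b) *If $w_j^\top\Gamma_n^{-1}w_j\le A$ for all $j$ and $V\ge e^\kappa$, then*
$$B(V)\le\exp\Big(-\frac{\sigma\varrho(V)}{1024A}\Big).$$

**Corollary 2.1.** *If $\kappa\ge1$ and $C_2/\kappa\le V\le e^\kappa$, then*
$$e^{-C_1\kappa}\le B(V)\le e^{-\kappa/1024}.$$

Thus the smallest bias falls from a constant to $e^{-\Theta(\kappa)}$ as the permitted variance passes the order $1/\kappa$. Allowing the variance to grow up to $e^\kappa$ improves the exponent by at most a constant factor. Beyond that point, $\ln(1/B(V))$ is of order $\varrho(V)$, with constants depending on $\sigma$ and $A$.

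The estimator $\tilde F$ may take negative values. In general this cannot be avoided.

**Theorem 2.3.** *Let $\kappa\ge1$ and $w_j^m\le1-\varepsilon$ for all $j,m$, where $\varepsilon>0$. Every nonnegative estimator satisfies*
$$\operatorname{Bias}(\check F)\ge\frac{\varepsilon}{250\sqrt\kappa}.$$
*There is an estimator with values in $[0,1]$ whose bias is at most $C_3/\sqrt\kappa$.*

## 3. Auxiliary results

We first show that no subject has a large share in $J_k$ when $\kappa$ is large.

**Lemma 3.1.** *For all $k,m,j$,*
$$(J_k^{-1})_{mm}\le\frac{(\Gamma_n^{-1})_{mm}}n\le\frac\sigma\kappa,\qquad \frac{w_j^\top J_k^{-1}w_j}{d_j^k}\le\frac\sigma\kappa.$$

*Proof.* Since $\sigma\le d_j^k\le1$, we have $\sigma J_m\preceq n\Gamma_n\preceq J_k$. Inverting and taking the $(m,m)$ entry gives the first claim. The function $w\mapsto w^\top J_k^{-1}w$ is convex, so
$$w_j^\top J_k^{-1}w_j\le\sum_mw_j^m(J_k^{-1})_{mm}\le w_j^k\frac{\sigma^2}\kappa+(1-w_j^k)\frac\sigma\kappa=d_j^k\frac\sigma\kappa.\qquad\square$$

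We use the following case of [9, Corollary 1.5].

*If finitely many vectors satisfy $\sum_ju_ju_j^\top=I$ and $|u_j|^2\le\eta$, then they can be divided into two sets, over each of which the sum of $u_ju_j^\top$ has norm at most $(2^{-1/2}+\sqrt\eta)^2$.*

The two sums add up to $I$. Hence, for $\eta\le1/512$, each of them is at least
$$\big(\tfrac12-\sqrt{2\eta}-\eta\big)I\succeq\tfrac12(1-3\sqrt\eta)I.\tag{3}$$

**Lemma 3.2.** *Let $J=\sum_{j\le n}v_jv_j^\top$ be nonsingular, and let $v_j^\top J^{-1}v_j\le h$ for all $j$. Let $r=2^p$, where $p\ge0$ is an integer and $rh\le1/512$. Then $\{1,\dots,n\}$ has a partition into blocks $S_1,\dots,S_r$ such that*
$$J(S_i):=\sum_{j\in S_i}v_jv_j^\top\succeq\frac J{2r}.$$

*Proof.* Put $\eta_s=2^{s+1}h$ and $\gamma_s=\prod_{0\le i<s}(1-3\sqrt{\eta_i})$. For $s\le p$,
$$\gamma_s\ge1-\frac{3\sqrt{rh}}{1-2^{-1/2}}>\frac12.$$
We construct by induction a partition into $2^s$ blocks with $J(S)\succeq\gamma_s2^{-s}J$. The case $s=0$ is trivial. For such a block with $s<p$, the vectors $J(S)^{-1/2}v_j$, $j\in S$, have squared norms at most $\eta_s\le1/512$. By (3), $S$ splits into two blocks whose matrices are at least $\gamma_{s+1}2^{-s-1}J$. $\square$

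Now fix $k$ and $t\in[0,T]$. For a bounded Borel function $f$ on $[-1,t]$ and $x\in[-1,t]$, put
$$g_{f,x}(y,\delta)=\begin{cases}f(x),&y\le x,\\ \delta+(1-\delta)f(y),&x<y\le t,\\ 0,&y>t,\end{cases}\qquad (\Phi f)(x)=\int g_{f,x}\,dH_k.$$

**Lemma 3.3.** *On $\mathcal F_\sigma$, we have $|(\Phi^r0)(-1)-F_k(t)|\le(1-\sigma)^r$ for all $r\ge1$.*

*Proof.* Since $H_k\{y>t\}\ge\sigma$, the map $\Phi$ contracts the uniform distance by the factor $1-\sigma$. Let $\xi\sim F_k$ and $c\sim G_k$ be independent, and put $f_*(x)=\mathsf P(\xi\le t\mid\xi>x)$. The integral of $g_{f_*,x}$ over $\{y>x\}$ equals
$$\mathsf P(x<\xi\le t,\ \xi\le c)+\mathsf P(x<c<\xi\le t)=\mathsf P(x<\xi\le t,\ c>x)=f_*(x)H_k\{y>x\}.$$
Thus $\Phi f_*=f_*$. It remains to note that $0\le f_*\le1$ and $f_*(-1)=F_k(t)$. $\square$

Consider a block $S$ and nonrandom weights such that
$$\sum_{j\in S}b_jw_j=e_k.\tag{4}$$
The empirical version of $\Phi$ is
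$$(\Phi_Sf)(x)=\sum_{j\in S}b_j\,g_{f,x}(Z_j).$$
Because some weights may be negative, $\Phi_S$ need not contract the uniform distance. We work instead with the norm $\|f\|^2=\sup_x\mathsf Ef(x)^2$ on bounded, jointly measurable random functions.

**Lemma 3.4.** *Assume (4), and let the pair $(f,f')$ be independent of $(Z_j)_{j\in S}$. Then $\mathsf E\Phi_Sf=\Phi(\mathsf Ef)$ and*
$$\|\Phi_Sf\|^2\le\Big(1+\sum_{j\in S}b_j^2\Big)\max(1,\|f\|^2).\tag{5}$$
*If also $\sum_{j\in S}b_j^2d_j^k\le\sigma/8$, then, on $\mathcal F_\sigma$,*
$$\|\Phi_Sf\|^2\le(1+\sigma/2)\max(1,\|f\|^2),\tag{6}$$
$$\|\Phi_Sf-\Phi_Sf'\|^2\le(1-\sigma/2)\|f-f'\|^2.\tag{7}$$

*Proof.* Let $g$ be a bounded random function independent of the block, with $\sup_z\mathsf Eg(z)^2\le K$. Put
$$X=\sum_{j\in S}b_jg(Z_j),\qquad \mu=\int g\,dH_k.$$
By (4), $\mathsf E(X\mid g)=\mu$. Since $g_{f,x}$ is affine in $f$, this proves the first claim. Moreover, $\mathsf E\mu^2\le K$, so $\mathsf EX^2\le(1+\sum b_j^2)K$. Each value of $g_{f,x}$ is $0$, $1$, or the value of $f$ at a nonrandom point. We may therefore take $K=\max(1,\|f\|^2)$, which gives (5).

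Put $\beta_m=\sum_{j\in S}b_j^2w_j^m$. The additional assumption says that
$$\sigma\beta_k+\sum_{m\ne k}\beta_m\le\sigma/8.$$
In particular $\beta_k\le1$, whence
$$\mathsf E(X^2\mid g)\le\mu^2+\sum_m\beta_m\int(g-\mu)^2dH_m\le\int g^2dH_k+\sum_{m\ne k}\beta_m\int(g-\mu)^2dH_m.$$
Since $\mathsf E(g(z)-\mu)^2\le4K$, we obtain
$$\mathsf EX^2\le\int\mathsf Eg(z)^2\,H_k(dz)+\sigma K/2.$$
The choice $g=g_{f,x}$ gives (6). For $g=g_{f,x}-g_{f',x}$, take $K=\|f-f'\|^2$. This function vanishes for $y>t$, so the last integral is at most $(1-\sigma)K$. This gives (7). $\square$

## 4. Proofs of the theorems

### Proof of Theorem 2.1

*A one-parameter family.* Let lifetimes take the values $T/2$ and $2T$, and let censors take the values $T/4$ and $3T$. There are three possible outcomes: censoring at $T/4$, death at $T/2$, and death at $2T$. A component can give them any probabilities $(p_0,p_1,p_2)$ with $p_2>0$. Indeed, take $G(T)=p_0$ and $F(T)=p_1/(p_1+p_2)$. Then $(1-F(T))(1-G(T))=p_2$.

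Let $k$ attain the maximum in (1), and put $u=J_k^{-1}e_k/(J_k^{-1})_{kk}$. The Cauchy–Schwarz inequality and Lemma 3.1 give
$$u_k=1,\qquad u_m^2\le\frac{(J_k^{-1})_{mm}}{(J_k^{-1})_{kk}}\le\frac1\sigma,\qquad \sum_j\frac{(w_j^\top u)^2}{d_j^k}=\frac\kappa{\sigma^2}.\tag{8}$$
For $\theta\in[-1,1]$, assign the probabilities
$$\begin{aligned}&\Big(1-\frac{3\sigma}2-\frac{\sigma\theta}8,\ \frac\sigma2+\frac{\sigma\theta}8,\ \sigma\Big)&&\text{to component }k,\\ &\Big(\frac14-\frac{\sigma u_m\theta}8,\ \frac14+\frac{\sigma u_m\theta}8,\ \frac12\Big)&&\text{to component }m\ne k.\end{aligned}\tag{9}$$
By (8), each probability differs from its value at $\theta=0$ by at most half of that value. The family lies in $\mathcal F_\sigma$, and
$$F_k(T)=\varphi(\theta):=1-\frac8{12+\theta}.$$

The likelihood ratio with respect to $\theta=0$ has the form
$$L_\theta=\prod_j(1+\theta s_j),\qquad s_j=s_j(Z_j),\quad \mathsf E_0s_j=0,\quad |s_j|\le\tfrac12.$$
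At $\theta=0$, subject $j$ has each of the first two outcomes with probability at least $d_j^k/4$. Hence the numbers $\alpha_j=\mathsf E_0s_j^2$ satisfy
$$\sum_j\alpha_j\le\sum_j\Big(\frac{\sigma w_j^\top u}8\Big)^2\frac8{d_j^k}=\frac\kappa8.\tag{10}$$

Take an estimator with $\operatorname{Var}^*(\check F)\le V$. Put $\beta=\operatorname{Bias}(\check F)$ and $\psi(\theta)=\mathsf E_\theta\check F_k(T)$.

*Small variance.* The Fisher information is $\sum_j\mathsf E_0[s_j^2/(1+\theta s_j)]\le\kappa/4$. By the Cramér–Rao inequality, $|\psi'|\le\sqrt{V\kappa}/2$. Therefore
$$\frac{16}{143}=\varphi(1)-\varphi(-1)\le2\beta+\sqrt{V\kappa}.$$
This proves the second claim.

*Arbitrary variance.* For an integer $D\ge\kappa$, let $\nu$ be the signed measure with masses $(-1)^i2^{-D}\binom Di$ at the points $-1+2i/D$, $i=0,\dots,D$. It has total variation one and annihilates polynomials of degree less than $D$. By the mean value theorem for finite differences, for some $\zeta\in[-1,1]$,
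$$\Big|\int\varphi\,d\nu\Big|=D^{-D}|\varphi^{(D)}(\zeta)|\ge\frac{8\,D!}{D^D13^{D+1}}\ge\frac12\,36^{-D}.\tag{11}$$

Put $R=\int L_\theta\,\nu(d\theta)$, so that $\mathsf E_0R=0$. We have
$$\mathsf E_0L_\theta L_{\theta'}=\prod_j(1+\theta\theta'\alpha_j).$$
By (10), the coefficient of $(\theta\theta')^l$ in this product lies between $0$ and $(\kappa/8)^l/l!$. Integrating in both variables shows that $R=0$ if $D>n$, and that in all cases
$$\mathsf E_0R^2\le\sum_{l\ge D}\frac{(\kappa/8)^l}{l!}\le\Big(\frac{e\kappa}{8D}\Big)^D.\tag{12}$$
Since $\int\psi\,d\nu=\operatorname{Cov}_0(\check F_k(T),R)$, inequality (11) yields
$$\beta\ge\tfrac12\,36^{-D}-\sqrt{V\,\mathsf E_0R^2}.\tag{13}$$

Choose $D=\min\{n+1,\lceil1200\lambda\rceil\}$. If $D=n+1$, the last term in (13) vanishes. Otherwise $D\ge1200\lambda$. Since $9600>36^2e^2$, we then have
$$\frac{8D}{36^2e\kappa}\ge\frac{e\omega}{\ln(e\omega)}\ge\sqrt{e\omega},$$
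and consequently
$$\Big(\frac{8D}{36^2e\kappa}\Big)^D\ge e^{600\kappa\omega}\ge16V.$$
By (12), the last term in (13) is at most $36^{-D}/4$. In both cases $\beta\ge36^{-D}/4$. The first claim follows, because $D\le1201\varrho(V)$ and $\varrho(V)\ge1$. $\square$

### Proof of Theorem 2.2

(a) If $\kappa<512\sigma$, the constant estimator $1/2$ suffices. Otherwise let $r$ be the largest power of two not exceeding $\kappa/(512\sigma)$. Then $\sigma r>\kappa/1024$.

*Construction.* Fix $k$. By Lemma 3.1, Lemma 3.2 applies to $v_j=w_j/\sqrt{d_j^k}$ with $h=\sigma/\kappa$. On the resulting blocks define
$$b_j=\frac{e_k^\top J_k(S_i)^{-1}w_j}{d_j^k},\qquad j\in S_i.$$
These weights satisfy (4), and
$$\sum_{j\in S_i}b_j^2d_j^k=(J_k(S_i)^{-1})_{kk}\le\frac{2r\sigma^2}\kappa\le\frac\sigma{256}.$$
Thus all assertions of Lemma 3.4 hold for $\Phi_i=\Phi_{S_i}$. Reading the indices modulo $r$, put $Q_{i,0}=0$ and
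$$Q_{i,l}=(\Phi_i\Phi_{i+1}\cdots\Phi_{i+l-1}0)(-1),\quad 1\le l\le r,\qquad \tilde F_k(t)=\frac1r\sum_{i=1}^rQ_{i,r}.\tag{14}$$

*Bias.* No block occurs twice in $Q_{i,r}$, so $\mathsf EQ_{i,r}=(\Phi^r0)(-1)$. By Lemma 3.3, the bias is at most $e^{-\sigma r}\le e^{-\kappa/1024}$.

*Variance.* Put $\ell=\lceil1/\sigma\rceil\le2/\sigma$ and $l_p=\min(p\ell,r)$. For integers $p\ge0$ with $p\ell<r$, let
$$\Delta_{i,p}=Q_{i,l_{p+1}}-Q_{i,l_p}.$$
This is the difference between the values at $-1$ of the composition $\Phi_i\cdots\Phi_{i+p\ell-1}$ applied to
$$f=\Phi_{i+p\ell}\cdots\Phi_{i+l_{p+1}-1}0$$
and to $0$. For $p=0$ the composition is the identity. By (6), $\|f\|^2\le(1+\sigma/2)^\ell\le e$. Applying (7) $p\ell$ times gives
$$\mathsf E\Delta_{i,p}^2\le e(1-\sigma/2)^{p\ell}\le e^{1-p/2}.$$

The variable $\Delta_{i,p}$ depends on at most $(p+1)\ell$ cyclically consecutive blocks. It is therefore independent of $\Delta_{i',p}$ for all but at most $2(p+1)\ell$ indices $i'$. Hence
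$$\operatorname{Var}\Big(\frac1r\sum_i\Delta_{i,p}\Big)\le\frac{4(p+1)e^{1-p/2}}{\sigma r}.$$
Summing standard deviations over $p$, we get
$$\sqrt{\operatorname{Var}\tilde F_k(t)}\le2\sqrt{\frac e{\sigma r}}\sum_{p\ge0}\sqrt{p+1}\,e^{-p/4}\le\sqrt{\frac{C_2}\kappa}.$$

(b) If $\varrho(V)<512A$, use the constant $1/2$ again. Otherwise let $r$ be the largest power of two not exceeding $\varrho(V)/(512A)$. Apply Lemma 3.2 with $v_j=w_j$, $J=n\Gamma_n$ and $h=A/n$. The weights $b_j=e_k^\top J(S_i)^{-1}w_j$ satisfy (4), and Lemma 3.1 gives
$$\sum_{j\in S_i}b_j^2\le\frac{2r\sigma}\kappa\le\frac r\kappa\le\omega.$$
Define the estimator by (14) with these weights. Its bias is at most $e^{-\sigma r}$, where $r>\varrho(V)/(1024A)$. By (5),
$$\mathsf EQ_{i,r}^2\le(1+\omega)^r\le(e\omega)^\lambda=V.$$
The same bound holds for the variance of the average. $\square$

### Proof of Theorem 2.3

Use family (9) for $\theta\in[0,1]$, but give component $k$ the probabilities
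$$(1-\sigma-\sigma\theta/8,\ \sigma\theta/8,\ \sigma).$$
Now $F_k(T)=\theta/(8+\theta)$. At $\theta=0$, every subject has each of the first two outcomes with probability at least $\varepsilon/4$. Thus again $L_\theta=\prod_j(1+\theta s_j)$, this time with $|s_j|\le\sigma|w_j^\top u|/(2\varepsilon)$.

Take $\theta=\varepsilon/(2\sqrt\kappa)\le1/2$. By (8), $\sum_j\theta^2s_j^2\le1/16$ for every sample. In particular $1+2\theta s_j\ge1/2$, so
$$(1+\theta s_j)^2\le(1+2\theta s_j)e^{2\theta^2s_j^2},\qquad L_\theta^2\le e^{1/8}L_{2\theta}.$$
For a nonnegative estimator with bias $\beta$ and mean function $\psi$, the Cauchy–Schwarz inequality gives
$$\psi(\theta)^2\le\mathsf E_0\check F_k(T)\cdot\mathsf E_0\big[\check F_k(T)L_\theta^2\big]\le e^{1/8}\psi(0)\psi(2\theta).$$
If $\beta>\theta/18$, there is nothing to prove. Otherwise $\psi(0)\le\beta$, $\psi(\theta)\ge\theta/18$ and $\psi(2\theta)\le\theta/3$. Therefore
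$$\beta\ge\frac{\theta}{108e^{1/8}}\ge\frac\varepsilon{250\sqrt\kappa}.$$

Finally, the truncation of $\tilde F_k(t)$ to $[0,1]$ has bias at most
$$\mathsf E|\tilde F_k(t)-F_k(t)|\le\sqrt{C_2/\kappa}+e^{-\kappa/1024}\le C_3/\sqrt\kappa.\qquad\square$$

## 5. Examples

We first evaluate $\kappa$ in three cases.

1. If the labels are known and component $m$ has $n_m$ subjects, then $\kappa=\sigma\min_mn_m$. Thus the exponent in the classical bias bound for the Kaplan–Meier estimator is optimal, up to an absolute factor, among estimators with variance at most one (provided $\kappa\ge1$).

2. Put $n_*=n/\max_k(\Gamma_n^{-1})_{kk}$. If all $w_j^m\le1-\varepsilon$, then $\varepsilon\le d_j^k\le1$, and so $\sigma^2n_*\le\kappa\le\sigma^2n_*/\varepsilon$. Mixing costs an extra factor $\sigma$ in the exponent.

3. Let $M=2$ and $w_j^1=j/n$, as in the simulation study of [5]. Then
$$\lim_{n\to\infty}\frac\kappa n=\sigma^2\min_{u\in\mathbb R}\int_0^1\frac{(w+u(1-w))^2}{\sigma w+1-w}\,dw.$$
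This limit is asymptotic to $\sigma^2\ln(1/\sigma)$ as $\sigma\to0$.

We turn to the estimator of [5]. It uses the weights $b_j=e_k^\top\Gamma_n^{-1}w_j/n$ and the functions
$$\hat N(t)=\sum_jb_j\mathbf 1\{\xi_j^*\le t,\delta_j=1\},\qquad \hat Y(t)=\sum_jb_j\mathbf 1\{\xi_j^*\ge t\},$$
and equals
$$\hat F_k(t)=1-\prod_{s\le t}\Big(1-\frac{\Delta\hat N(s)}{\hat Y(s)}\Big).$$
The denominator may vanish. We therefore consider any statistic $F^\circ$ that is bounded in absolute value by a constant $K$ and equals $\hat F_k(T)$ whenever the latter is defined and lies in $[0,1]$.

**Proposition 5.1.** *In the three-outcome model of Section 4, let $G_m(T)=1/2$ for all $m$, $F_k(T)=1/4$, and $F_m(T)=1/2$ for $m\ne k$. Then*
$$\mathsf EF^\circ-F_k(T)=-\frac14\sum_jb_j^2(1-w_j^k)+O\Big(\Big(\sum_jb_j^2\Big)^{3/2}\Big),$$
*where the implied constant depends only on $K$. For $M=2$, $k=1$ and $w_j^1=j/n$, the bias is $-1/(4n)+O(n^{-3/2})$.*

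*Proof.* Put $X=\hat N(T)-\hat Y(T/2)/4$ and $U=\hat Y(T/2)-1/2$. Both are centered, and
$$\hat F_k(T)=\frac14+\frac X{1/2+U}.$$
If $|X|,|U|\le1/16$, this value lies in $[0,1]$, and
$$F^\circ-\tfrac14=2X-4XU+O(|X|^3+|U|^3).$$
Outside that event the same relation holds because $F^\circ$ is bounded. By Hoeffding's inequality, the expectation of the remainder is $O((\sum b_j^2)^{3/2})$.

Let $I_j=\mathbf 1\{\xi_j^*\ge T/2\}$ and $X_j=\mathbf 1\{\xi_j^*=T/2\}-I_j/4$. Then $X_jI_j=X_j$, $\mathsf EI_j=1/2$ and $\mathsf EX_j=(1-w_j^k)/8$. Hence
$$\mathsf EXU=\frac1{16}\sum_jb_j^2(1-w_j^k),$$
which proves the expansion. In the special case, $nb_j=6j/n-2+O(1/n)$ uniformly in $j$, and $\int_0^1(6w-2)^2(1-w)\,dw=1$. $\square$

This example belongs to $\mathcal F_{1/4}$. For the concentrations $w_j^1=j/n$, estimator (14) has variance $O(1/n)$ and exponentially small bias on the whole of that class.

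## 6. Concluding remarks

For linearly independent concentrations and $\kappa\ge1$, the worst-case bias over $\mathcal F_\sigma$ can be made as small as $e^{-\Theta(\kappa)}$ with variance $O(1/\kappa)$. No estimator with variance at most $e^\kappa$ has an exponent of larger order.

The construction uses the value of $\sigma$. Its blocks depend only on $\sigma$ and the concentrations and can be found by a finite search, but we give no fast algorithm for finding them. The variance bound holds at each $t\le T$; we have not bounded the expected uniform norm of the error. The exact constant in the exponent also remains open.

## Bibliography

1. E. L. Kaplan and P. Meier, *Nonparametric estimation from incomplete observations*, J. Amer. Statist. Assoc. 53 (1958), 457–481.
2. R. D. Gill, *Censoring and Stochastic Integrals*, Mathematical Centre Tracts 124, Amsterdam, 1980.
3. M. Zhou, *Two-sided bias bound of the Kaplan–Meier estimator*, Probab. Theory Related Fields 79 (1988), 165–173.
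4. A. Yu. Ryzhov, *Estimates of distributions of components in a mixture from censoring data*, Theory Probab. Math. Statist. 69 (2004), 167–174.
5. R. E. Maĭboroda and V. G. Khizanov, *A modified Kaplan–Meier estimator for a model of mixtures with varying concentrations*, Theory Probab. Math. Statist. 92 (2016), 109–116.
6. R. E. Maĭboroda, *Asymptotic normality of Kaplan–Meier estimators for mixtures with varying concentrations*, Theory Probab. Math. Statist. 96 (2018), 133–144.
7. B. Efron, *The two sample problem with censored data*, Proc. Fifth Berkeley Symp., vol. 4, 1967, 831–853.
8. V. Koltchinskii and M. Li, *Functional estimation in high-dimensional and infinite-dimensional models*, arXiv:2310.16129.
9. A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. 182 (2015), 327–350.
10. S. Nitzan, A. Olevskii, and A. Ulanovskii, *Exponential frames on unbounded sets*, Proc. Amer. Math. Soc. 144 (2016), 109–118.
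11. P. W. Glynn and C.-H. Rhee, *Exact estimation for Markov chain equilibrium expectations*, J. Appl. Probab. 51A (2014), 377–389.
12. E. W. Barankin, *Locally best unbiased estimates*, Ann. Math. Statist. 20 (1949), 477–501.
13. O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.
14. A. Derumigny and J. Schmidt-Hieber, *On lower bounds for the bias-variance trade-off*, Ann. Statist. 51 (2023), 1510–1533.
15. Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy, *Causal inference with high-dimensional discrete covariates*, arXiv:2405.00118.
16. P. E. Jacob and A. H. Thiery, *On nonnegative unbiased estimators*, Ann. Statist. 43 (2015), 769–784.
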